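\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sE}{\mathbb{E}^{*}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\kk}{\bar k}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Strong Spectral Expansion Obstructs\\ Sum-of-Squares Distance Certificates\\ for High-Rate LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary linear code has minimum distance at least $t$ if and only if the Hamming weight $X$ satisfies $X(X-t)\ge0$ on all codewords. A sum-of-squares derivation of this inequality from the parity checks is an independently checkable distance certificate, and the Lasserre hierarchy produces certificates of this form. For bounded check degree, exhaustive branching gives one of degree $O(t)$ and size $n^2e^{O(t)}$, where $n$ is the block length. We show that strong spectral expansion rules out any substantial improvement. Let every column of the parity-check matrix have weight $w\ge3$. Let $\rho$ be the larger of the second singular value of the walk on the checks and the reciprocal of the least check degree. There is an absolute constant $C$ such that, if $\rho\le w^{-C}$ and $n\ge2w!$, every such certificate has degree at least $t\,n^{-C\log w/\log(1/\rho)}(\log n)^{-5}$. For bounded check degree its size is exponential in this quantity. The bounds hold for every matrix satisfying the hypothesis and for arbitrary real coefficients. For random regular codes of sufficiently high rate they determine the degree, and the logarithm of the size, within a factor $n^{\epsilon}$ for every $t$ from $n^\epsilon$ up to the true, linear distance. The proof rests on a positivity theorem for constraint systems in which rapid mixing along paths replaces pairwise independence.
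\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{lmost} every regular low-density parity-check (LDPC) code of column weight at least three has minimum distance linear in its length~\cite{gallager63,litsyn02}. A designer, however, uses one matrix, and an ensemble statement gives no guarantee for it. What is wanted is a short proof, specific to the matrix, that a third party can check.

Let $H\in\F_2^{m\times n}$. For $x\in\{0,1\}^n$ put $X=\sum_ix_i$, and let $u_j(x)\in\{0,1\}$ be the parity of check $j$, written as a multilinear real polynomial. A \emph{distance certificate} for $(H,t)$ is an identity
\begin{equation}
X(X-t)=\sum_\ell p_\ell^2+\sum_{j=1}^m a_ju_j\qquad\text{on }\{0,1\}^n\label{eq:cert}
\end{equation}
with real polynomials $p_\ell$ and $a_j$. It proves $\dmin\ge t$, since its right side is nonnegative on codewords. The tree bound~\cite{tanner81}, the expander-code bound~\cite{sipser96} and the dual solutions of the Lasserre hierarchy~\cite{lasserre01} can all be written in this form. So can a branching search for light codewords, at degree $O(t)$ when the check degree is bounded.

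We ask whether~\eqref{eq:cert} can do much better than the search. Matrices with a large spectral gap look like the best candidates, because eigenvalue bounds have certificates of degree two. We prove the opposite. If the column weight $w\ge3$ is fixed and the spectral parameter $\rho$ of Section~\ref{sec:rho} is small enough in terms of $w$ and $\epsilon$, then for large $n$ every certificate has degree at least $t\,n^{-\epsilon}$.

\subsection{The Starting Point}
Aliasgari, Khodaiemehr and Bagheri~\cite{akb26} compare two Nullstellensatz encodings of syndrome exclusion, which includes the statement $\dmin\ge t$. Their local encoding has certificates of low degree, but with as many terms as an enumeration of all small supports. Their counting encoding is compact, but a planted knapsack forces linear degree on several families, even for constant $t$.

That obstruction comes from the way the weight is counted. It disappears in~\eqref{eq:cert}, where constant $t$ and bounded check degree always give constant degree (Proposition~\ref{prop:branch}). The question that remains is how much of the cost is due to the code. We keep their strategy of pulling back a functional from a planted problem, and we plant a different object: a small regular graph that appears to map into the Tanner graph.

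\subsection{Contributions}
Throughout, $w\ge3$, logarithms are natural, and $\theta=\log w/\log(1/\rho)$.
\begin{enumerate}
\item \emph{A degree bound for every strong expander} (Section~\ref{sec:lower}). There is an absolute constant $C$ such that, if all columns have weight $w$, $n\ge w!$ and $\rho\le w^{-C}$, then every distance certificate has degree at least $t\,n^{-C\theta}(\log n)^{-5}$ (Theorem~\ref{thm:degree}). No randomness, girth condition or bound on the coefficients is assumed.
\item \emph{An exponential size bound} (Section~\ref{sec:lower}). Under the same hypotheses with $n\ge2w!$ and bounded check degree, the number of monomials is exponential in that quantity (Theorem~\ref{thm:size}). For random $(w,d)$-regular codes with $d\ge w^{O(1/\epsilon)}$, a certificate of linear distance therefore needs degree $\Omega(n^{1-\epsilon})$ and size $\exp(\Omega(n^{1-\epsilon}))$ (Corollary~\ref{cor:random}).
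\item \emph{Positivity from mixing} (Section~\ref{sec:pos}). For two-variable constraints on a locally sparse graph that mix fast enough along paths, an explicit truncated inclusion--exclusion functional is positive on squares of high degree (Theorem~\ref{thm:pos}). The alphabet may be larger than the graph, and pairwise independence is not needed.
\item \emph{Limits} (Section~\ref{sec:limits}). The exponent $C\theta$ is optimal up to the value of $C$, and the spectral hypothesis cannot be omitted.
\end{enumerate}

\subsection{Positioning and Scope}
The hypothesis on $\rho$ forces check degrees of at least $w^C$, and our $C$ is large. The results thus concern high-rate codes and say nothing about, for example, $(3,6)$-regular codes. They concern derivations of the form~\eqref{eq:cert}. For refutations that use $1\le X\le t$ as axioms we prove the degree bound only under a bound on the coefficients (Corollary~\ref{cor:refute}).

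Several ingredients have known origins. Our functional is a truncated subgraph expansion, related to the loop series of~\cite{chertkov06}. The use of conditional expectations that do not raise degree comes from the pairwise-independent setting of~\cite{bck15,kmow17}. Mixing along long paths was used against local-consistency algorithms in~\cite{ciardo24}. Deducing positivity from nonsingularity along a deformation is familiar from the Bethe Hessian~\cite{watanabe09}. The univariate polynomials follow~\cite{kahn96,sherstov18}, and the last step uses the parity classes of~\cite{grigoriev01,schoenebeck08}. The new step is to invert the moment matrix by a convergent expansion of local orthogonal projections, controlled by a complex perturbation of each long path.

\subsection{Related Work}
The closest published result is that of Ghazi and Lee~\cite{ghazi14}. For random regular LDPC codes and infinitely many check degrees $d$, they show that linearly many Lasserre rounds cannot decode more than an $O(1/d)$ fraction of errors. Their solutions come from pairwise independent distributions on each check. If such a distribution has bias $p>0$ and its weight $s$ is always even, then $\E\,s(s-2)\ge0$ gives $p\ge1/(d-1)$. That route therefore does not produce pseudo-codewords of sublinear weight. Ours have weight as small as $n^\epsilon$.

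Linear-programming bounds on the distance and their fractional solutions are studied in~\cite{feldman05,vontobel05,burshtein11}. Worst-case hardness of the distance is the subject of~\cite{vardy97,jia26}, and exponential-time verification that of~\cite{dumer16}. Sum-of-squares lower bounds are known for dense subgraphs~\cite{jprx23} and independent sets~\cite{kpx24} of random graphs, where the randomness is essential to the proofs, and for explicit parity systems built from high-dimensional expanders~\cite{hopkins22}. Kunisky and Yu~\cite{kunisky24} give conditional evidence that small-set vertex expansion is hard to certify. We know of no published degree bound for distance certification that covers all matrices in a class defined by their spectrum.

\section{Problem Formulation}\label{sec:prelim}

\subsection{Certificates, Degree and Size}
Check $j$ has support $\Nb(j)$ and degree $d_j\ge1$, and $\dmax=\max_jd_j$. The symbol $\dmin$ always denotes the minimum distance. For $S\subseteq[n]$ let $\chi_S=\prod_{i\in S}(1-2x_i)$, so that $u_j=(1-\chi_{\Nb(j)})/2$. All polynomials in $x$ are multilinear.

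The \emph{degree} of~\eqref{eq:cert} is the maximum of the numbers $2\deg p_\ell$ and $\deg a_j+d_j$ (for $a_j\ne0$). Its \emph{size} is the total number of monomials in the $p_\ell$ and the $a_j$. If parity is instead encoded with the auxiliary bits of~\cite{akb26}, substituting their values multiplies degrees by at most $\dmax$.

A dual Lasserre solution showing $X\ge t$ subject to $Hx=0$ and $x_i=1$ writes $X-t$ as a sum of squares modulo these constraints. Multiplying by $x_i$ and summing over $i$ gives~\eqref{eq:cert}, with degree larger by at most two.

\subsection{The Spectral Parameter}\label{sec:rho}
Let every column have weight $w$. The \emph{check walk} moves from check $j$ to a uniform variable of $\Nb(j)$, and then to a uniform \emph{other} check of that variable. It is reversible with respect to $\pi_j=d_j/(wn)$. Let $\lambda(H)$ be its norm on the mean-zero functions of $L^2(\pi)$, and put
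\[
\rho=\rho(H)=\max\Big\{\lambda(H),\ \max_j\frac1{d_j}\Big\},\qquad \theta=\frac{\log w}{\log(1/\rho)} .
\]
If $H$ is $(w,d)$-regular and $\mu_1\ge\dots\ge\mu_m$ are the eigenvalues of $HH^{\mathsf T}$ over the reals, then
\begin{equation}
\lambda(H)=\max_{i\ge2}\frac{|\mu_i-d|}{d(w-1)} .\label{eq:lambda}
\end{equation}
Note that $\rho\ge1/n$, and hence $n^\theta\ge w$.

For a set $J$ of checks let $\mathrm{vol}(J)=\sum_{j\in J}d_j$, and let $S_J$ be the symmetric difference of the sets $\Nb(j)$, $j\in J$.

\begin{lemma}[Sums of few checks]\label{lem:checks}
If $\rho\le1/(4w)$ and $\mathrm{vol}(J)\le n/4$, then $|S_J|\ge\mathrm{vol}(J)/2$.
\end{lemma}
\begin{IEEEproof}
Let variable $i$ lie in $e_i$ checks of $J$, and let $\alpha=\pi(J)=\mathrm{vol}(J)/(wn)$. A stationary step of the walk has both ends in $J$ with probability at most $\alpha(\alpha+\rho)$. Hence
\[
\sum_ie_i(e_i-1)\le nw(w-1)\alpha(\alpha+\rho)\le\mathrm{vol}(J)/2 .
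\]
At least $\sum_ie_i-\sum_ie_i(e_i-1)$ variables have $e_i=1$, and they lie in $S_J$.
\end{IEEEproof}

\section{Constructive Certificates}\label{sec:upper}
We record two standard arguments in the form~\eqref{eq:cert}. They are the benchmarks for the lower bounds.

\begin{proposition}[Branching]\label{prop:branch}
If $t\le\dmin$ is a positive integer and $\dmax\ge2$, then $(H,t)$ has a certificate of degree at most $2t\dmax$ and size $n^22^{O(t\dmax)}$.
\end{proposition}
\begin{IEEEproof}
Fix $i$ and build a decision tree under the condition $x_i=1$. Let $Y$ be the set of ones found so far. If $|Y|\ge t$, stop. Otherwise $Y$ is not a codeword, so some check $j$ is odd on $Y$. Query the rest of $\Nb(j)$, and stop if no new one appears. There are at most $t-1$ rounds.

Let $I$ be the indicator of a leaf. At a leaf of the first kind, $I\,(X-t)=(|Y|-t)I^2+\sum_l(Ix_l)^2$, where $l$ runs over the unqueried variables. At a leaf of the second kind, $I\,(X-t)=I\,(X-t)\,u_j$. The indicators sum to $x_i$, and summing over $i$ gives~\eqref{eq:cert}.
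\end{IEEEproof}

\begin{proposition}[Tree bound; cf.~\cite{tanner81,feldman05}]\label{prop:tree}
Let all columns have weight $w$, and let every ball of radius $2\ell$ in the Tanner graph contain at most one cycle. Then $(H,(w-1)^\ell/2)$ has a certificate of degree at most $2\dmax+2$.
\end{proposition}
\begin{IEEEproof}
For $l\in\Nb(j)$ the function $x_i\big(u_j-x_l+\sum_{l'\in\Nb(j)\setminus\{l\}}x_{l'}\big)$ is nonnegative and depends on at most $\dmax+1$ variables. It is therefore the square of a polynomial of that degree. Let $Y_h$ be the sum, over the nonbacktracking walks of length $2h$ from $i$, of the variable at the endpoint. Adding these squares shows that $x_i(Y_{h+1}-(w-1)Y_h)$ has the form of the right side of~\eqref{eq:cert}. So does $x_i(2X-Y_\ell)$, because at most two of the walks of length $2\ell$ share an endpoint. Since $Y_0=x_i$, the same holds for $x_i(2X-(w-1)^\ell)$. Sum over $i$.
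\end{IEEEproof}

\section{A Positivity Theorem for Mixing Constraints}\label{sec:pos}
This section does not involve codes. From here on, constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Sparse Templates}
We identify an edge set $B$ with the graph it spans and write $\beta(B)$ for its cyclomatic number. A graph is \emph{$(g,T)$-sparse} if its girth is at least $2g$ and $\beta(B)\le|B|/g$ whenever $|B|\le T$.

\begin{lemma}[Templates]\label{lem:template}
There is an absolute $C_1$ such that, for $g\ge2$ and $k_0\ge w^{C_1g}$, some bipartite $w$-regular graph with between $k_0/2$ and $k_0$ vertices is $(g,T)$-sparse with $T=\lfloor k_0w^{-C_1g}\rfloor$.
\end{lemma}
\begin{IEEEproof}
By~\cite{erdos63} and a bipartite double cover, there is a bipartite $w$-regular graph $F_0$ of girth at least $2g$ on $w^{O(g)}$ vertices. Take a uniformly random lift of order $Z=\lfloor k_0/|V(F_0)|\rfloor$. It inherits the girth and has $k=Z|V(F_0)|$ vertices.

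If sparsity fails, it fails for a connected $B$. Such a $B$ contains a cycle, so $|B|\ge2g$, $\beta=\beta(B)\ge3$, and $B$ has $s\le\min\{g\beta,T\}$ vertices. A rooted spanning tree can be described in at most $k(3w)^s$ ways. The other edges can be described by one half-edge each, in at most $\binom{ws}{\beta}\le(3wg)^\beta$ ways. When the lift is exposed edge by edge, each of them ends in the tree with probability at most $2s/Z$. So the expected number of such $B$ is at most $k(As/Z)^\beta$, where $A=w^{O(g)}$. For large $C_1$ we have $AT/Z\le1/2$, and the total is at most
\[
kg\,(Ag/Z)^3\sum_{\beta\ge3}\beta^42^{3-\beta}\le w^{O(g)}Z^{-2}<1 .
\]
\end{IEEEproof}

\subsection{The Functional}\label{sec:setting}
Let $\Omega$ be a set of $N$ labels with the uniform probability measure. Assume $1/N\le\rho\le(6w)^{-24}$ and put
\[
L=\Big\lceil2+\frac{8\log N}{\log(1/\rho)}\Big\rceil,\qquad g=28L,\qquad \kappa=\rho^{1/24}\le\frac1{6w}.
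\]
Then $N^{-11}\le\rho^L\le N^{-8}$. Let $F$ be a $(g,T)$-sparse graph of maximum degree at most $w$ on at most $N$ vertices, with $T\le N$. Each vertex $v$ carries a label $\omega_v\in\Omega$. Each edge $e=vv'$ carries a kernel $K^1_e(\omega_v,\omega_{v'})\ge0$ with mean one in each argument. We assume:
\begin{enumerate}
\item[(M)] along every path of $\ell$ edges, the composition of the kernels has operator norm at most $\rho^{\ell-1}$ on mean-zero functions.
\end{enumerate}
For $0\le z\le1-N^{-7}$ put $K_e=1-z+zK^1_e$, so that $N^{-7}\le K_e\le N$. These kernels also satisfy (M). The composed kernel $K_P$ of a path $P$ thus satisfies
\begin{equation}
|K_P-1|\le N\rho^{|P|-1}\le N^{-3}\rho^{|P|/2}\qquad\text{if }|P|\ge L .\label{eq:mix}
\end{equation}

For $B\subseteq E(F)$ let $\mu_B$ be the probability measure on $\Omega^{V(F)}$ with density proportional to $\prod_{e\in B}K_e$, and let $\E_B$ be its expectation. For any quantity $f_B$ indexed by edge sets write
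\[
\Delta_Bf=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}f_{B'},\qquad\text{so that}\qquad f_B=\sum_{B'\subseteq B}\Delta_{B'}f .
\]
Our functional is
\[
\pE=\sum_{|B|\le T}\Delta_B\E .
\]
It satisfies $\pE1=1$. Let $\V_D$ be the span of the functions that depend on at most $D$ labels. We say that its elements have degree at most $D$.

\begin{theorem}[Positivity from mixing]\label{thm:pos}
There is an absolute $c>0$ such that, in the setting above, $\pE f^2>0$ for every nonzero real $f\in\V_D$ whenever $D\le cT/(w\log N)$.
\end{theorem}

The statement is clear at $z=0$. We shall show that the moment matrix is nonsingular for every $z$ in the stated range, so that no eigenvalue can change sign.

\subsection{Local Dual Functions}
Fix a real orthonormal basis $\varphi_0=1,\varphi_1,\dots,\varphi_{N-1}$ of $L^2(\Omega)$. Then $|\varphi_i|\le\sqrt N$. For a multi-index $\alpha$ put $\varphi_\alpha=\prod_v\varphi_{\alpha_v}(\omega_v)$, and let $|\alpha|$ be the size of its support $S$. For $f=\sum_\gamma\hat f_\gamma\varphi_\gamma$ define
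\[
\partial_\alpha f=\int\varphi_\alpha f\,d\omega_S=\sum_{\gamma:\ \gamma|_S=0}\hat f_{\alpha+\gamma}\,\varphi_\gamma .
\]

\begin{lemma}[Detecting a coefficient]\label{lem:detect}
Let $\Lambda$ be a linear functional with $\Lambda1=1$ and $|\Lambda\varphi_\gamma|\le N^{c_0|\gamma|}$ for $|\gamma|\le D$, where $c_0\ge1$. For every complex $f\in\V_D$ there is $\alpha$ with $|\alpha|\le D$ and $|\Lambda\partial_\alpha f|\ge N^{-O(c_0D)}\|f\|_\infty$.
\end{lemma}
\begin{IEEEproof}
We may assume $D\ge1$. Choose $\alpha$ maximizing $|\hat f_\alpha|N^{(c_0+3)|\alpha|}$. There are at most $N^{2j}$ indices $\gamma$ with $|\gamma|=j$, so
\[
|\Lambda\partial_\alpha f-\hat f_\alpha|\le|\hat f_\alpha|\sum_{j\ge1}N^{-j}\le|\hat f_\alpha|/2 .
\]
Every coefficient of $f$ is at most $N^{(c_0+3)D}|\hat f_\alpha|$ in modulus, so $\|f\|_\infty\le N^{O(c_0D)}|\hat f_\alpha|$.
\end{IEEEproof}

Let $q_{\alpha,B}$ be $\varphi_\alpha$ divided by the conditional density of $\omega_S$ under $\mu_B$, given the other labels. Then
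\begin{equation}
\E_B[q_{\alpha,B}f]=\E_B[\partial_\alpha f],\qquad \|q_{\alpha,B}\|_\infty\le N^{9w|\alpha|}.\label{eq:dual}
\end{equation}
This function involves only the labels of $S$ and its neighbours, and it depends on $B$ only through the edges meeting $S$. Lemma~\ref{lem:detect} for $\Lambda=\E_B$, together with~\eqref{eq:dual}, gives
\begin{equation}
\|f\|_\infty\le N^{O(wD)}\|f\|_{L^2(\mu_B)}\qquad\text{for all }f\in\V_D\text{ and all }B.\label{eq:norms}
\end{equation}

\subsection{Decay of Local Projections}
The function $q_{\alpha,B}$ need not lie in $\V_D$, so it has to be projected. We show that the projection depends only weakly on large structures.

Fix $A\subseteq V(F)$. An edge set $B$ is \emph{anchored} if each of its components meets $A$ and each of its leaves lies in $A$. Cutting an anchored $B$ at the vertices of $A$ and at the vertices of degree at least three divides it into \emph{threads}, which are paths whose two ends may coincide. A thread is \emph{long} if it has at least $2L$ edges. Let $\ell(B)$ be the total length of the long threads.

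Suppose that $|B|\le T$ and that $B$ has $b$ vertices in $A$. It has at most $b+2\beta(B)$ vertices of degree at least three, hence at most $2b+3\beta(B)$ threads. By sparsity, $\ell(B)\ge|B|-2L(2b+3|B|/g)$. Consequently
\begin{equation}
\ell(B)\ge\tfrac12|B|-4Lb,\qquad\text{and}\qquad \ell(B)\ge\tfrac12|B|\quad\text{if }b\le2|B|/g .\label{eq:long}
\end{equation}
An anchored set with $e$ edges is determined by exploring outwards from $A$ and recording which of at most $w(|A|+e)$ examined edges are present. So there are at most $\binom{w(|A|+e)}{e}\le3^{|A|}(3w)^e$ of them, and
\begin{equation}
\sum_{B\text{ anchored},\ |B|=e}2^e\rho^{e/12}\le3^{|A|}\kappa^e .\label{eq:count}
\end{equation}

\begin{lemma}[Decay]\label{lem:decay}
Let $q_B$ be functions of $\omega_A$ with $|q_B|\le1$ that depend on $B$ only through its edges with both ends in $A$. Let $p_B$ be the orthogonal projection of $q_B$ onto $\V_D$ in $L^2(\mu_B)$, and let $|B|\le T$. If $B$ is not anchored, then $\Delta_Bp=0$. Otherwise
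\begin{equation}
\|\Delta_Bp\|_\infty\le3N^{O(wD)}\,2^{|B|}\rho^{\ell(B)/6}.\label{eq:decay}
\end{equation}
For $D=0$, where $p_B=\E_Bq_B$, the factor $N^{O(wD)}$ can be replaced by $\max_{B'\subseteq B}\E_{B'}|q_{B'}|$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1 (removable vertices).} Call $I\subseteq V(F)\setminus A$ \emph{removable} for a measure of full support if conditional expectation given the labels outside $I$ maps $\V_D$ into itself. This conditional expectation is an orthogonal projection, so it then commutes with the projection onto $\V_D$. It also fixes every function of $\omega_A$. Hence the projection of such a function onto $\V_D$ does not involve $\omega_I$, and it is determined by the marginal outside $I$.

\emph{Step 2 (pruning).} A component of $B$ disjoint from $A$ is removable, being independent of the other labels. A leaf outside $A$ is removable, since integrating out its label introduces only the label of its neighbour. In both cases, deleting the corresponding edges changes neither $q_B$ nor the remaining marginal, so it does not change $p_B$.

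Thus, if $B$ is not anchored, it has an edge on which $p_{B'}$ does not depend for $B'\subseteq B$, and $\Delta_Bp=0$. If $B$ is anchored, repeated deletion of leaves shows that $p_{B'}$ depends only on which threads lie entirely in $B'$. Therefore $\Delta_Bp$ is the alternating sum of $p$ over the unions of threads of $B$.

Fix which short threads are present. Let $B^+$ consist of these and of all long threads, and put $\mu=\mu_{B^+}$ and $q=q_{B^+}$. Deleting long threads does not change $q$.

\emph{Step 3 (one parameter for each long thread).} Split a long thread $P$ at a middle vertex into paths $P'$ and $P''$, each with at least $\max\{L,|P|/3\}$ edges. Put $\delta_P=K_{P'}K_{P''}-1$, a function of the labels at the middle and the ends of $P$. By~\eqref{eq:mix}, $|\delta_P|\le3N^{-3}\rho^{|P|/6}$. For complex $\zeta=(\zeta_P)$ with $|\zeta_P|\le\rho^{-|P|/6}$ define
\[
\Theta_\zeta=\prod_{P\text{ long}}\frac{1+\zeta_P\delta_P}{1+\delta_P}.
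\]
There are at most $N$ factors, so $|\Theta_\zeta-1|\le1/2$. Let $\Pi$ be the projection onto $\V_D$ in $L^2(\mu)$. On $\V_D$ the operator $\Pi\Theta_\zeta\Pi$ is within $1/2$ of the identity, so
\[
p(\zeta)=(\Pi\Theta_\zeta\Pi)^{-1}\Pi(\Theta_\zeta q)
\]
is holomorphic in $\zeta$ and has $\|p(\zeta)\|_{L^2(\mu)}\le3$. By~\eqref{eq:norms}, $\|p(\zeta)\|_\infty\le3N^{O(wD)}$. For $D=0$ we have $|p(\zeta)|=|\E_\mu\Theta_\zeta q|/|\E_\mu\Theta_\zeta|\le3\E_\mu|q|$.

\emph{Step 4 (the values at zero and one).} Let every $\zeta_P$ be $0$ or $1$. Then $p(\zeta)$ is the projection of $q$ onto $\V_D$ for the positive measure $\Theta_\zeta\mu$. A thread with $\zeta_P=0$ contributes to its density the factor
\[
\frac{\prod_{e\in P'}K_e}{K_{P'}}\cdot\frac{\prod_{e\in P''}K_e}{K_{P''}},
\]
whose integral over the interior labels is one. Given all labels outside the interior of $P$, the middle label is therefore uniform, and each half is a bridge between the middle and one end. So the law of any single interior label depends on only one end of $P$. The joint law of two or more interior labels depends on at most the two ends. In either case conditional expectation does not raise degree.

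The interiors of these threads are thus removable. The marginal outside them is that of $\mu_{B'}$, where $B'$ is $B^+$ without these threads. By Step~1, $p(\zeta)=p_{B'}$.

\emph{Step 5 (the estimate).} If $h$ is holomorphic on a closed disc of radius $R\ge1$ about zero, the Schwarz lemma gives $|h(1)-h(0)|\le2R^{-1}\sup|h|$. Apply this in each variable $\zeta_P$, and sum over the choices of short threads. Each thread contributes a factor two, which gives~\eqref{eq:decay}.
\end{IEEEproof}

For nonempty $A$ and $e\le T$, the bounds \eqref{eq:long}--\eqref{eq:decay} and $\rho^{-L}\le N^{11}$ give
\begin{equation}
\sum_{|B|=e}\|\Delta_Bp\|_\infty\le N^{O(wD+|A|)}\kappa^e .\label{eq:sum}
\end{equation}

\subsection{Proof of the Positivity Theorem}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:pos}]
Let $D\ge1$. Applying~\eqref{eq:sum} with projection onto constants gives $|\pE\varphi_\gamma|\le N^{O(|\gamma|)}$. By expansion in the basis it also gives
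\begin{equation}
\sum_{|B|=e}|(\Delta_B\E)f|\le N^{O(D)}\kappa^e\|f\|_\infty\qquad(f\in\V_{2D},\ e\le T).\label{eq:sumE}
\end{equation}
Suppose that, for some $z$, there is $f\in\V_D$ with $\|f\|_\infty=1$ and $\pE[ff']=0$ for all $f'\in\V_D$. Lemma~\ref{lem:detect} provides $\alpha$ with $|\alpha|\le D$ and
\begin{equation}
|\pE\,\partial_\alpha f|\ge N^{-O(D)}.\label{eq:big}
\end{equation}
Here $\alpha\ne0$, since $\pE f=0$. Let $p_B$ be the projection of $q_{\alpha,B}$ onto $\V_D$ in $L^2(\mu_B)$. Take $A$ to be the support of $\alpha$ with its neighbours. Then \eqref{eq:dual} and~\eqref{eq:sum} give $\sum_{|B|=e}\|\Delta_Bp\|_\infty\le N^{O(wD)}\kappa^e$.

Since $f\in\V_D$, we have $\E_B[fp_B]=\E_B[\partial_\alpha f]$ for every $B$. Expanding both $\E_B$ and $p_B$ over subsets of $B$ yields
\[
\pE\,\partial_\alpha f=\sum_{|B_1\cup B_2|\le T}(\Delta_{B_1}\E)\big[f\,\Delta_{B_2}p\big].
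\]
The same sum over all pairs with $|B_1|,|B_2|\le T$ equals $\pE[ff']$ for $f'=\sum_{|B|\le T}\Delta_Bp\in\V_D$, and so it is zero. The two sums differ only in terms with $|B_1|+|B_2|>T$. By~\eqref{eq:sumE},
\[
|\pE\,\partial_\alpha f|\le N^{O(wD)}T^2\kappa^T .
\]
This contradicts~\eqref{eq:big} if $c$ is small enough.

Hence the symmetric form $(f,f')\mapsto\pE[ff']$ on $\V_D$ is nonsingular for all $z\in[0,1-N^{-7}]$. It is continuous in $z$, and at $z=0$ it is the inner product of the uniform measure. It is therefore positive definite throughout.
\end{IEEEproof}

\subsection{Marginals}
\begin{lemma}[Marginals]\label{lem:marg}
\begin{enumerate}
\item[(a)] If the vertices of $A$ are pairwise at distance at least $2g$ and $f\ge0$ depends only on $\omega_A$, then $\pE f\le2\cdot3^{|A|}\,\E_\emptyset f$.
\item[(b)] Let $f$ depend only on $\omega_v$ and $\omega_{v'}$, with $|f|\le1$. Let $P$ be the path of length less than $g$ from $v$ to $v'$ if there is one, and $P=\emptyset$ otherwise. Then $|\pE f-\E_Pf|\le N^{-7}$.
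\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Consider a component of an anchored set $B$ with $|B|\le T$. If it has one vertex in $A$, it contains a cycle and has at least $2g$ edges. If it has $j\ge2$ vertices in $A$, it contains $j$ edge-disjoint paths of length $g$. So $b\le|B|/g$, and $\ell(B)\ge|B|/2$ by~\eqref{eq:long}.

In particular, any set $B'$ of at most $T$ edges can be emptied by pruning as in Step~2 above and by deleting long threads. Each deletion changes the unnormalized marginal density by a factor $1\pm3N^{-3}$. Hence $\E_{B'}f\le2\E_\emptyset f$. Lemma~\ref{lem:decay} and~\eqref{eq:count} now give
\[
\pE f\le\Big(1+6\cdot3^{|A|}\sum_{e\ge1}\kappa^e\Big)\E_\emptyset f\le2\cdot3^{|A|}\,\E_\emptyset f .
\]

(b) Take $A=\{v,v'\}$. By the girth condition, the only anchored sets with fewer than $g$ edges are $\emptyset$ and $P$, and together they contribute $\E_Pf$. Larger sets have $b\le2\le2|B|/g$. They contribute at most $27\sum_{e\ge g}\kappa^e\le54\rho^L\le N^{-7}$.
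\end{IEEEproof}

\section{From Labellings to Codewords}\label{sec:plant}
In this section $H$ has column weight $w$, $n\ge w!$ and $\rho=\rho(H)\le(6w)^{-24}$, and $1\le t\le n$.

\subsection{The Planted Problem}
A \emph{label} $\omega$ is a variable $\iota(\omega)\in[n]$ together with an ordering $c_1(\omega),\dots,c_w(\omega)$ of its checks. There are $N=w!\,n\le n^2$ labels. Define $L$ and $g$ as in Section~\ref{sec:setting}. Since $\rho\ge1/n$, we have $L\le19\log n/\log(1/\rho)$, and so
\begin{equation}
w^g\le n^{532\,\theta}.\label{eq:wg}
\end{equation}
Let $r$ be an integer with
\begin{equation}
C_2\log N\le r\le t\,w^{-C_2g}(\log N)^{-4},\label{eq:r}
\end{equation}
where $C_2$ is a large absolute constant. Take $F$ and $T$ from Lemma~\ref{lem:template} with $k_0=t/20$, and let $k$ be the number of vertices of $F$. As $F$ is bipartite and $w$-regular, its edges can be coloured with $1,\dots,w$ so that each vertex meets each colour once.

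An edge $vv'$ of colour $s$ is \emph{satisfied} if $c_s(\omega_v)=c_s(\omega_{v'})$. If all edges are satisfied, they pair up the occurrences of each check. The variables that occur an odd number of times among the $\iota(\omega_v)$ then form a codeword of weight at most $k$.

Give an edge of colour $s$ the kernel of the conditional expectation $\Pi_s$ given $c_s$, namely
\[
K^1_e(\omega,\omega')=\mathbf 1[c_s(\omega)=c_s(\omega')]/\pi_{c_s(\omega)} .
\]
For $s\ne s'$ the pair $(c_s,c_{s'})$ is a stationary step of the check walk, so $\Pi_s\Pi_{s'}$ has norm $\lambda(H)\le\rho$ on mean-zero functions. The $\Pi_s$ are idempotent and consecutive edges have different colours, so (M) holds. We take $z=1-N^{-7}$ and obtain a functional $\pE$ that is positive on squares of functions of degree at most $D_0=\lfloor cT/(w\log N)\rfloor$.

Two defects remain. The edges are satisfied only up to an error $N^{-O(1)}$, and the parity of a number of occurrences has high degree in the labels. We repair both with univariate polynomials. Put
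\[
\kk=wk\le N,\qquad M=w^{2g+1},\qquad R_0=8rM,\qquad D_1=\sqrt{\kk R_0}\,\log N .
\]
A ball of radius $2g$ in $F$ has at most $M$ vertices. By~\eqref{eq:r}, we have $64R_0\le\kk$, and the ratio $D_1/D_0$ is smaller than any prescribed absolute constant when $C_2$ is large. Every function below has degree $O(D_1)$.

\subsection{Two Polynomials}
\begin{lemma}\label{lem:poly}
There are real polynomials $G$ and $W$ of degree $O(D_1)$, bounded by one in absolute value on $[0,\kk]$, such that
\begin{enumerate}
\item[(a)] $|G(y)-\cos\pi y|\le2^{-r}$ on $[0,2R_0]$;
\item[(b)] $W(0)=1$ and $yW(y)^2=\binom{y}{r+1}W_1(y)$, where $W_1$ is a polynomial with $|W_1|\le(r+1)\kk^{-3r}$ on $[r,\kk]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $0<R\le\kk$ let $a=\lceil\sqrt{\kk/R}\rceil$, and define $\psi_R(\kk\sin^2\phi)=\big(\frac{\sin a\phi}{a\sin\phi}\big)^2$. This is a polynomial of degree $a-1$ with $\psi_R(0)=1$ and values in $[0,1]$ on $[0,\kk]$. On that interval
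\[
1-2y/R\le\psi_R(y)\le R/y,
\]
where the lower bound follows from Markov's inequality for derivatives.

(a) Let $R=64R_0$ and $h=72R$. The Taylor polynomial $I$ of $\cos\pi y$ of order $h-1$ has error at most $(9y/h)^h$. Let $\Psi(y)$ be the probability of at least $h$ successes in $2h$ trials of probability $\psi_R(y)$. Then $\Psi\le(4R/y)^h$, so $\Psi\,|I-\cos\pi y|\le2^{-h}$ on $[0,\kk]$. On $[0,2R_0]$ we also have $1-\Psi\le(4(1-\psi_R))^h\le4^{-h}$. Take $G=\Psi I/(1+2^{-h})$.

(b) Take $W=\psi_{r/2}^{\,h'}\prod_{j=1}^r(1-y/j)$ with $h'=\lceil2r\log_2\kk\rceil$. The product has modulus at most one on $[0,r]$ and at most $\kk^r$ on $[r,\kk]$. On the latter interval $\psi_{r/2}^{\,h'}\le\kk^{-2r}$. Finally, $W_1=(-1)^r(r+1)\psi_{r/2}^{\,h'}W$.
\end{IEEEproof}

Write $f\preceq f'$ if $f'-f$ is a sum of squares of functions of degree $O(D_1)$. This implies $\pE f\le\pE f'$. We use the following fact repeatedly. Let $y$ be a sum of at most $k'$ functions of bounded degree with values in $\{0,1\}$, and let $Q$ be a polynomial of degree $O(D_1)$. Then
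\begin{equation}
Q\ge0\text{ on }[0,k']\quad\Longrightarrow\quad Q(y)\succeq0 .\label{eq:ML}
\end{equation}
Indeed, $y$ and $k'-y$ are sums of squares. By the Markov--Luk\'acs theorem~\cite[Th.~1.21.1]{szego75}, $Q$ is a combination of $1$, $y$, $k'-y$ and $y(k'-y)$ whose coefficients are squares of degree at most $\deg Q$.

\subsection{Enforcing the Edges}
Let $\nu_e$ indicate that $e$ is not satisfied, and let $Z=\sum_e\nu_e$. Lemma~\ref{lem:marg}(b) gives $\pE Z\le2N^{-6}$. Markov's inequality for derivatives gives $1-W(y)^2\le8Ny$ on $[0,\kk]$, so $\pE\,W(Z)^2\ge1/2$ by~\eqref{eq:ML}. Define
\[
\sE f=\frac{\pE[W(Z)^2f]}{\pE[W(Z)^2]},\qquad \|f\|=(\sE f^2)^{1/2}.
\]
This is a seminorm on the functions considered. If $f\succeq0$, then $0\le\sE f\le2\pE f$, since $W(Z)^2\preceq1$. If $f_1^2\preceq1$, then $\|f_1f\|\le\|f\|$.

For a set $J$ of $r+1$ edges let $\nu_J=\prod_{e\in J}\nu_e$. By Lemma~\ref{lem:poly}(b),
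\[
ZW(Z)^2=\sum_{|J|=r+1}\nu_J\,W_1\Big(r+1+\sum_{e\notin J}\nu_e\Big).
\]
By~\eqref{eq:ML}, each of the at most $\kk^{r+1}$ summands is $\preceq(r+1)\kk^{-3r}$. Hence $\pE[ZW(Z)^2]\le4^{-r}$, and
\begin{equation}
\|\nu_e\|\le2\cdot2^{-r}\qquad\text{for every edge }e.\label{eq:edge}
\end{equation}

\subsection{Parities of Occurrence Counts}
A \emph{thin count} is a sum $y=\sum_vh_v(\omega_v)$ in which each $h_v$ has values in $\{0,1\}$ and mean at most $r/n$.

\begin{lemma}[Shifts]\label{lem:shift}
For every thin count $y$, both $\|G(y+1)+G(y)\|$ and $\|G(y+2)-G(y)\|$ are at most $5\cdot2^{-r}$.
\end{lemma}
\begin{IEEEproof}
Expand $y^{2r}$ over sequences of $2r$ vertices. Scan a sequence, and select a vertex if it is at distance at least $2g$ from all vertices selected before it. Let $A$ be the selected set. The corresponding term is $\preceq\prod_{v\in A}h_v$, because the difference has values in $\{0,1\}$. By Lemma~\ref{lem:marg}(a), its value under $\pE$ is at most $2(3r/n)^{|A|}$. At each position there are at most $2rM$ choices that are not selected and at most $k$ that are. Thus
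\[
\pE y^{2r}\le2(2rM+3kr/n)^{2r}\le2(R_0/2)^{2r},
\]
and $\sE(y/R_0)^{2r}\le4\cdot4^{-r}$. Either polynomial $Q$ in the statement satisfies $Q^2\le4\cdot4^{-r}+4(y/R_0)^{2r}$ on $[0,k]$. Apply~\eqref{eq:ML}.
\end{IEEEproof}

For $S\subseteq[n]$ with $|S|\le r$ define
\[
h^S_v=\mathbf 1[\iota(\omega_v)\in S],\qquad \xi_S=G\Big(\sum_vh_v^S\Big),\qquad \widetilde X=\sum_{i=1}^n\frac{1-\xi_{\{i\}}}2 .
\]
The function $\xi_S$ will stand for $\chi_S$, and it satisfies $\xi_S^2\preceq1$. Write $f\approx f'$ if $\|f-f'\|\le N^{O(1)}2^{-r}$.

\begin{proposition}[An approximate pseudo-codeword]\label{prop:approx}
Under~\eqref{eq:r}:
\begin{enumerate}
\item[(a)] $\xi_\emptyset\approx1$, and $\xi_S\xi_{S'}\approx\xi_{S\sd S'}$ whenever $|S\cup S'|\le r$;
\item[(b)] $\xi_{\Nb(j)}\approx1$ whenever $d_j\le r$;
\item[(c)] $0\preceq\widetilde X\preceq2k+1$ and $\sE\widetilde X\ge k/2$.
\end{enumerate}
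\end{proposition}
\begin{IEEEproof}
Number the vertices $1,\dots,k$. Put $y^S_v=\sum_{v'\le v}h^S_{v'}$ and $\xi_S^v=G(y^S_v)$. For $h\in\{0,1\}$ we have $G(y+h)-(1-2h)G(y)=h\,(G(y+1)+G(y))$. So Lemma~\ref{lem:shift} gives
\begin{equation}
\big\|\xi^v_S-(1-2h^S_v)\,\xi^{v-1}_S\big\|\le5\cdot2^{-r}.\label{eq:step}
\end{equation}

(a) The first claim is Lemma~\ref{lem:poly}(a) at $y=0$. Let $f_v=\xi^v_S\xi^v_{S'}-\xi^v_{S\sd S'}$. Since $(1-2h^S_v)(1-2h_v^{S'})=1-2h_v^{S\sd S'}$, \eqref{eq:step} gives $\|f_v\|\le\|f_{v-1}\|+15\cdot2^{-r}$. Also $\|f_0\|\le2^{-r}$.

(b) For an edge $e=vv'$ of colour $s$ put $y_e=\mathbf 1[c_s(\omega_v)=j]+\mathbf 1[c_s(\omega_{v'})=j]$. Then $\sum_ey_e=\sum_vh_v^{\Nb(j)}$, and every partial sum $y$ of the $y_e$ is a thin count. Adding one edge changes $G$ by
\[
\mathbf 1[y_e=2]\,\big(G(y+2)-G(y)\big)+\mathbf 1[y_e=1]\,\nu_e\,\big(G(y+1)-G(y)\big),
\]
because $y_e=1$ forces $\nu_e=1$. By Lemma~\ref{lem:shift} and~\eqref{eq:edge}, this has seminorm at most $9\cdot2^{-r}$. Sum over the edges.

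(c) On $[0,\kk]$ we have $1-4y-2^{-r}\le G(y)\le1$. Since $\sum_{i,v}h_v^{\{i\}}=k$, \eqref{eq:ML} gives $0\preceq\widetilde X\preceq2k+1$. Summing~\eqref{eq:step} over $v$ and over singletons $S$ gives
\[
\widetilde X\approx\sum_{i,v}h^{\{i\}}_v\,G\big(y^{\{i\}}_{v-1}\big)\succeq(1-2^{-r})k-4Y,
\]
where $Y$ is the number of pairs $v'<v$ with $\iota(\omega_{v'})=\iota(\omega_v)$.

Let $P$ be a path of length $\ell$. Under $\mu_P$ its two ends carry the same variable with probability at most $1/n+\rho^{\ell-1}$, by (M). For $\ell=1$ the probability is at most $1/n+\rho$, because every check has degree at least $1/\rho$. By Lemma~\ref{lem:marg}(b) and $k\le n/20$,
\[
\pE Y\le\frac k2\Big(\frac kn+kN^{-7}+w\rho+\sum_{\ell\ge2}w^\ell\rho^{\ell-1}\Big)\le\frac k{32}.
\]
So $\sE Y\le k/16$, and $\sE\widetilde X\ge3k/4-N^{O(1)}2^{-r}\ge k/2$.
\end{IEEEproof}

\section{Degree and Size Lower Bounds}\label{sec:lower}

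\subsection{Degree}
\begin{theorem}[Degree of distance certificates]\label{thm:degree}
There is an absolute constant $C$ with the following property. Let $H$ have $n\ge w!$ columns, all of weight $w\ge3$, and let $\rho(H)\le w^{-C}$. Then for $1\le t\le n$ every distance certificate for $(H,t)$ has degree at least
\[
\frac{t}{n^{C\theta}(\log n)^5},\qquad\text{where }\theta=\frac{\log w}{\log(1/\rho(H))}.
\]
\end{theorem}
\begin{IEEEproof}
Suppose that a certificate has smaller degree $D$. Then $D\ge2$. Put $r=\lceil C_3D\log N\rceil$ with $C_3\ge C_2$ a large absolute constant. If $C$ is large enough, then $\rho\le(6w)^{-24}$ and $8D\le n/4$, and \eqref{eq:wg} and $n^\theta\ge w$ imply~\eqref{eq:r}. So Proposition~\ref{prop:approx} applies. The coefficients of the certificate are unrestricted, so its errors must be removed exactly.

\emph{Step 1 (classes).} For sets of size at most $D$, write $S\sim S'$ if $S\sd S'=S_J$ for some $J$ with $\mathrm{vol}(J)\le4D$. This is an equivalence relation. Indeed, let $J$ and $J'$ witness $S\sim S'$ and $S'\sim S''$. Then $\mathrm{vol}(J\sd J')\le8D$, and Lemma~\ref{lem:checks} improves this to $\mathrm{vol}(J\sd J')\le2|S\sd S''|\le4D$.

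If $S\sim S'$, adding the checks of $J$ one at a time involves at most $5D\le r$ variables. So $\xi_S\approx\xi_{S'}$ by Proposition~\ref{prop:approx}(a) and~(b).

\emph{Step 2 (the functional).} Choose a representative $\bar S$ in each class. Define $\Lambda$ on polynomials of degree at most $D$ by
\[
\Lambda\chi_S=\sE\xi_{\bar S}+\eta\,\mathbf 1[S\sim\emptyset],\qquad\eta=2^{-r/2}.
\]
If $|S|+d_j\le D$, then $S\sim S\sd\Nb(j)$. Hence $\Lambda(a_ju_j)=0$ for every $j$.

\emph{Step 3 (positivity).} For $|S|,|S'|\le D/2$, the value $\Lambda(\chi_S\chi_{S'})$ depends only on the classes of $S$ and $S'$. It equals
\[
\sE[\xi_S\xi_{S'}]+\eta\,\mathbf 1[S\sim S']\pm N^{O(1)}2^{-r}.
\]
Keep one set of size at most $D/2$ from each class that has one. The resulting matrix has order at most $n^D$. It is a Gram matrix, plus $\eta$ times the identity, plus an error of norm at most $n^DN^{O(1)}2^{-r}\le\eta$. So it is positive semidefinite. The full matrix is obtained from it by repeating rows and columns, and therefore $\Lambda(p_\ell^2)\ge0$ for every $\ell$.

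\emph{Step 4 (the value).} Steps 2 and~3 give $\Lambda(X(X-t))\ge0$. By Proposition~\ref{prop:approx}(a), this number is within $N^{O(1)}\eta<1$ of $\sE[\widetilde X(\widetilde X-t)]$. But part~(c) and $t\ge20k$ give
\[
\sE[\widetilde X(\widetilde X-t)]\le(2k+1-t)\,\sE\widetilde X\le-1,
\]
a contradiction.
\end{IEEEproof}

\subsection{Size}
\begin{theorem}[Size of distance certificates]\label{thm:size}
There is an absolute constant $C$ with the following property. Let $H$ have $n\ge2w!$ columns, all of weight $w\ge3$, and let $\rho(H)\le w^{-C}$. Then for $1\le t\le n$ every distance certificate for $(H,t)$ has size at least
\[
\exp\Big(\frac{t}{\dmax^3\,n^{C\theta}(\log n)^5}-1\Big).
\]
\end{theorem}
\begin{IEEEproof}
Write $d=\dmax$, and let a certificate have size $s$. Give the variables independent uniform priorities in $[0,1]$. Let $U$ contain each variable whose priority is least among the variables sharing a check with it. Every check has at most one variable in $U$.

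Among any $D$ variables, at least $D/(wd)^2$ have pairwise disjoint neighbourhoods. These lie in $U$ independently, each with probability at least $1/(wd)$. So a monomial of degree at least $D$ avoids $U$ with probability at most $\exp(-D/(wd)^3)$. For $D=\lfloor(wd)^3\log s\rfloor+1$, some $U$ meets all such monomials of the certificate.

Set $x_i=0$ for $i\in U$, and let $H'$ be $H$ without these columns. We obtain a certificate for $(H',t)$ of degree at most
\[
2D+d\le2(wd)^3(1+\log s).
\]
The matrix $H'$ has $n'\ge(1-\rho)n\ge n/2$ columns. Since $X$ is a sum of squares, we may replace $t$ by $\min\{t,n'\}\ge t/2$.

It remains to bound $\rho(H')$. Let $A$ be the off-diagonal part of $HH^{\mathsf T}$ and let $Q=\mathrm{diag}((w-1)d_j)$. Then $Q^{-1/2}AQ^{-1/2}$ is within $\rho$ of a matrix of rank one. Deleting $U$ subtracts from $A$ a nonnegative symmetric matrix with row sums at most $w-1$, which has norm at most $\rho$ after the same scaling. It also multiplies each entry of $Q$ by a factor between $1-\rho$ and $1$. Hence the second singular value of the new walk is at most $2\rho/(1-\rho)$, and $\rho(H')\le3\rho$.

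Theorem~\ref{thm:degree} now applies to $H'$, with $\theta$ at most doubled. Since $n^\theta\ge w$, the factors $O(w^3)$ are absorbed by enlarging $C$.
\end{IEEEproof}

\subsection{Random Regular Codes}
\begin{corollary}\label{cor:random}
There is an absolute $C'$ such that the following holds for fixed $w\ge3$, $0<\epsilon<1$ and $d\ge w^{C'/\epsilon}$. With probability $1-o(1)$, a uniformly random $(w,d)$-regular matrix has $\dmin=\Omega_{w,d}(n)$, and for every integer $t$ with $n^\epsilon\le t\le\dmin$ the least degree $D$ and the least size $s$ of a distance certificate satisfy
\[
t\,n^{-\epsilon/2}\le D\le2dt,\qquad t\,n^{-\epsilon/2}\le\log s\le O(dt).
\]
\end{corollary}
\begin{IEEEproof}
Linear distance is classical~\cite{gallager63,litsyn02}. By~\cite[Th.~4]{bdh22}, with probability $1-o(1)$ the matrix $H$ has full real rank and all its singular values except the largest lie within $\sqrt{w-1}+o(1)$ of $\sqrt{d-1}$. Then~\eqref{eq:lambda} gives $\rho\le2/\sqrt d$, so $C\theta\le\epsilon/4$ for large $C'$. Apply Theorems~\ref{thm:degree} and~\ref{thm:size} and Proposition~\ref{prop:branch}.
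\end{IEEEproof}

\subsection{Syndrome Exclusion and Refutations}
Let $\Phi=\sum_ju_j$ count the unsatisfied checks, and let $\Gamma$ count the checks that meet the support of $x$. The first inequality below excludes small trapping sets with few unsatisfied checks. The second asserts vertex expansion beyond $w/2$.

\begin{corollary}\label{cor:trap}
Assume the hypotheses of Theorem~\ref{thm:degree}, and let $\gamma>0$. Suppose that in one of the inequalities
\[
\Phi\ge\gamma X(1-X/t),\qquad \Gamma\ge\tfrac w2X+\gamma X(1-X/t)
\]
the difference of the two sides is, on $\{0,1\}^n$, a sum of squares of polynomials of degree at most $D/2$, where $D\ge2\dmax$. Then $D\ge t\,n^{-C\theta}(\log n)^{-5}$.
\end{corollary}
\begin{IEEEproof}
The first identity rearranges to~\eqref{eq:cert}. The second implies the first with $2\gamma$ in place of $\gamma$, because $\Phi+wX-2\Gamma$ is a sum of nonnegative functions, each depending on the variables of one check.
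\end{IEEEproof}

\begin{corollary}[Refutations with bounded coefficients]\label{cor:refute}
Assume the hypotheses of Theorem~\ref{thm:degree}. Suppose that on $\{0,1\}^n$
\[
-1=\sigma_0+\sigma_1(X-1)+\sigma_2(t-X)+\sum_ja_ju_j ,
\]
where the $\sigma_i$ are sums of squares of polynomials of degree at most $D/2$, $\deg a_j+d_j\le D$ and $D\ge1$. Suppose also that the absolute values of all coefficients of these polynomials and of the $a_j$ sum to at most $2^D$. Then $D\ge t\,n^{-C\theta}(\log n)^{-5}$.
\end{corollary}
\begin{IEEEproof}
Otherwise choose $r$ as in Theorem~\ref{thm:degree}. Multiply the identity by $X$, note that $X$ and $X(X-1)$ are sums of squares, and apply the functional $\chi_S\mapsto\sE\xi_S$. By Proposition~\ref{prop:approx}, up to an error $4^DN^{O(1)}2^{-r}$ the left side is at most $-k/2$ and the right side is nonnegative. This is impossible.
\end{IEEEproof}

\section{Optimality and Limits}\label{sec:limits}

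\subsection{The Dependence on $t$ and on $\rho$}
For bounded check degree, Proposition~\ref{prop:branch} shows that the factor $t$ in Theorems~\ref{thm:degree} and~\ref{thm:size} cannot be replaced by a larger power of $t$.

A loss of the form $n^{\Omega(\theta)}$ is also necessary. By~\cite[Lemma~5]{bdh22}, with probability $1-o(1)$ every ball of radius $\frac1{10}\log_dn$ in a random $(w,d)$-regular Tanner graph contains at most one cycle. Proposition~\ref{prop:tree} then certifies distance $n^{\Omega(\log w/\log d)}$ at degree $2d+2$. For these matrices $\theta=O(\log w/\log d)$. So the exponent $C\theta$ is optimal up to the value of $C$.

\subsection{The Spectral Hypothesis Cannot Be Omitted}
High rate and small column weight alone do not force large degree. Fix $d>6$. Choose $\delta>0$ such that $(3,d)$-regular codes of relative distance at least $\delta$ exist at arbitrarily large lengths. Fix such a code of large length $q$. Place it at every vertex of a $q$-regular graph with $n$ edges and second eigenvalue at most $\lambda$, where $0\le\lambda<\delta q$. The resulting Tanner code has a $(6,d)$-regular parity-check matrix.

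The argument of~\cite{sipser96} is a certificate of degree $O(q)$. Let $Y$ be the number of vertices that meet the support of $x$. Modulo the checks, the local distance and the eigenvalue bound give sum-of-squares proofs of
\[
\delta qY\le2X,\qquad 2X\le\lambda Y+\frac{q^2}{2n}Y^2 .
\]
Substituting the first into the second gives~\eqref{eq:cert} with $t=\delta(\delta-\lambda/q)n$. Here the check walk stays inside the same local code with probability $2/5$ at every step. For large $d$, Theorem~\ref{thm:degree} shows that some such slow mixing is present in every $(6,d)$-regular family with low-degree certificates of linear distance.

\section{Discussion and Open Problems}\label{sec:disc}
\emph{Encoding versus code.} The separation in~\cite{akb26} can be avoided by changing the encoding. The obstruction found here does not come from a counter, since~\eqref{eq:cert} contains none. It comes from the matrix: when the check walk mixes fast enough, low-degree reasoning cannot exclude a copy of a small $w$-regular graph in the Tanner graph.

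\emph{Certifiability as a design constraint.} A high-rate matrix of fixed column weight that is to come with a short certificate~\eqref{eq:cert} of linear distance must have $\rho\ge w^{-O(1)}$. Making the spectral gap as large as possible works against this goal.

\emph{Open problems.}
\begin{enumerate}
\item Determine the least exponent for which a hypothesis $\rho\le w^{-C}$ forces polynomial degree for linear distance on every matrix.
\item Remove the coefficient bound from Corollary~\ref{cor:refute}.
\item Extend Theorem~\ref{thm:degree} to irregular column weights.
\item Decide whether stronger proof systems, for instance those with extension variables, have short distance certificates for strong expanders.
\end{enumerate}

\section{Conclusion}
For every sufficiently long matrix of column weight $w\ge3$ with $\rho\le w^{-C}$, a sum-of-squares derivation of $X(X-t)\ge0$ needs degree $t\,n^{-O(\log w/\log(1/\rho))}(\log n)^{-5}$. For bounded check degree it also needs size exponential in this quantity. On such codes, which include almost all regular codes of sufficiently high rate, these certificates improve only slightly on exhaustive branching. The proof replaces pairwise independence by mixing along paths, and it obtains positivity by showing that a moment matrix never becomes singular.

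\begin{thebibliography}{99}
\bibitem{gallager63} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{litsyn02} S.~Litsyn and V.~Shevelev, ``On ensembles of low-density parity-check codes: Asymptotic distance distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{tanner81} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{sipser96} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{lasserre01} J.~B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol.~11, 2001.
\bibitem{akb26} M.~Aliasgari, H.~Khodaiemehr, and K.~Bagheri, ``Encoding-sensitive Nullstellensatz certificates for syndrome exclusion in LDPC codes: Sharp local bounds and a linear separation,'' arXiv:2610.32171, 2026.
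\bibitem{chertkov06} M.~Chertkov and V.~Y. Chernyak, ``Loop series for discrete statistical models on graphs,'' \emph{J. Stat. Mech.}, 2006.
\bibitem{bck15} B.~Barak, S.~O. Chan, and P.~K. Kothari, ``Sum of squares lower bounds from pairwise independence,'' in \emph{Proc. STOC}, 2015.
\bibitem{kmow17} P.~K. Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer, ``Sum of squares lower bounds for refuting any CSP,'' in \emph{Proc. STOC}, 2017.
\bibitem{ciardo24} L.~Ciardo and S.~\v{Z}ivn\'y, ``The periodic structure of local consistency,'' preprint, 2024.
\bibitem{watanabe09} Y.~Watanabe and K.~Fukumizu, ``Graph zeta function in the Bethe free energy and loopy belief propagation,'' in \emph{Proc. NIPS}, 2009.
\bibitem{kahn96} J.~Kahn, N.~Linial, and A.~Samorodnitsky, ``Inclusion-exclusion: Exact and approximate,'' \emph{Combinatorica}, vol.~16, 1996.
\bibitem{sherstov18} A.~A. Sherstov, ``Algorithmic polynomials,'' in \emph{Proc. STOC}, 2018.
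\bibitem{grigoriev01} D.~Grigoriev, ``Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity,'' \emph{Theoret. Comput. Sci.}, vol.~259, 2001.
\bibitem{schoenebeck08} G.~Schoenebeck, ``Linear level Lasserre lower bounds for certain $k$-CSPs,'' in \emph{Proc. FOCS}, 2008.
\bibitem{ghazi14} B.~Ghazi and E.~Lee, ``LP/SDP hierarchy lower bounds for decoding random LDPC codes,'' arXiv:1410.4241, 2014.
\bibitem{feldman05} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{vontobel05} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.
\bibitem{burshtein11} D.~Burshtein and I.~Goldenberg, ``Improved linear programming decoding of LDPC codes and bounds on the minimum and fractional distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
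\bibitem{vardy97} A.~Vardy, ``The intractability of computing the minimum distance of a code,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{jia26} C.~Jia, Q.~Peng, K.~Liu, G.~Wang, and G.~Yan, ``On the intractability of the minimum distance problem for regular LDPC codes,'' arXiv:2606.23161, 2026.
\bibitem{dumer16} I.~Dumer, A.~A. Kovalev, and L.~P. Pryadko, ``Distance verification for classical and quantum LDPC codes,'' arXiv:1611.07164, 2016.
\bibitem{jprx23} C.~Jones, A.~Potechin, G.~Rajendran, and J.~Xu, ``Sum-of-squares lower bounds for densest $k$-subgraph,'' arXiv:2303.17506, 2023.
\bibitem{kpx24} P.~K. Kothari, A.~Potechin, and J.~Xu, ``Sum-of-squares lower bounds for independent set in ultra-sparse random graphs,'' arXiv:2406.18429, 2024.
\bibitem{hopkins22} M.~Hopkins and T.-C. Lin, ``Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares,'' arXiv:2204.11469, 2022.
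\bibitem{kunisky24} D.~Kunisky and X.~Yu, ``Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs,'' arXiv:2404.17012, 2024.
\bibitem{erdos63} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, vol.~12, 1963.
\bibitem{szego75} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. Amer. Math. Soc., 1975.
\bibitem{bdh22} G.~Brito, I.~Dumitriu, and K.~D. Harris, ``Spectral gap in random bipartite biregular graphs and applications,'' arXiv:1804.07808, version of February 2019.
\end{thebibliography}

\end{document}
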